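# The Computational Cost of a Known Monotone Link in Sparse Signal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an $s$-sparse vector from $Y_i=f(\langle X_i,\Theta^*\rangle)+\epsilon_i$, where the noise is standard Gaussian and the known link $f$ has slopes between two positive constants. On designs with $X^\top X\succeq nI$, exhaustive search has error $O(\sqrt{s\log d/n})$ for every such link. For a linear link, thresholded least squares does equally well. We prove two results on what happens to efficient estimation when the link is not linear.

The first is an unconditional equivalence. Let $f$ be a link with a corner, however slight, or the analytic link $2u+\cos u$. Polynomial-time estimation with error $\mathrm{poly}(s,\log nd)/\sqrt n$ on these designs is possible if and only if sparse *linear* regression admits polynomial-time prediction at such a rate on *all* designs. The latter is a central open problem.

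The second assumes that detecting a planted sparse vector is hard, and takes $d=\lfloor n/2\rfloor$ and $s=\lceil n^\rho\rceil$ with $1/2<\rho<1$. For every link, no polynomial-time estimator improves by more than a factor $O((\log n)^{3/4})$ on transforming each response by a fixed scalar function and running the linear estimator. The optimal polynomial-time error is then of order $1/\sqrt{\log n}$ for a leaky ReLU, and $\exp(-\Theta(\sqrt{\log n}))$ for $2u+\cos u$. The hard designs have a large top eigenvalue, so they lie outside the restricted isometry setting.

## 1 Introduction

Consider the nonlinear regression model
$$Y_i=f(\langle X_i,\Theta^*\rangle)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
The rows $X_i$ of the design $X\in\mathbb R^{n\times d}$ are deterministic, $\Theta^*$ has at most $s$ nonzero entries, and the $\epsilon_i$ are independent $N(0,1)$ variables. The link $f$ is known and its slopes lie in $[a,b]\subset(0,\infty)$.

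Yang et al. (2016) studied $\ell_1$-regularized least squares in this model. Zhang, Yang and Wang (2018) analyzed iterative hard thresholding (IHT) under a restricted isometry condition and obtained the error rate of the linear model. These results suggest that such a link is harmless: a design that permits efficient linear estimation should also permit efficient nonlinear estimation.

We test this principle on the designs satisfying
$$X^\top X\succeq nI_d. \tag{1.2}$$
The linear model is completely understood on this class, since thresholded least squares is minimax optimal (Pathak and Ma, 2024). Exhaustive search attains the same rate for every link. Any loss caused by the link is therefore computational.

Our answer is expressed through a scalar function $\omega_f$, which measures how well $u$ can be estimated with small bias from one observation $f(u)+\epsilon$.

1. **An equivalence (Theorem 3.3).** Suppose that $\omega_f(t)\ge t^{1-\eta}$ for some $\eta>0$ and all small $t$. This holds for every link with a corner and for $2u+\cos u$. Then efficient estimation under (1.2) at rate $\mathrm{poly}(s,\log nd)/\sqrt n$ is equivalent to efficient sparse linear prediction at such a rate with no assumption on the design. Both are equivalent to estimating only the intercept in (1.1) when the covariates are centered, a task that the sample mean solves in the linear model.

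2. **The polynomial-time rate (Theorems 3.1 and 3.5).** Assume that detecting a planted sparse vector is hard, and let $d=\lfloor n/2\rfloor$ and $s=\lceil n^\rho\rceil$ with $1/2<\rho<1$. Up to logarithmic factors in its argument, $\omega_f(\sqrt{s/n})$ is a lower bound for all polynomial-time estimators, and a scalar transformation followed by thresholded least squares attains it. Under this assumption, an efficient rate $n^{-c}$ is impossible unless $f^{-1}$ extends to an entire function.

The mechanism is the incidental parameter problem of Neyman and Scott (1948). In a linear model, nuisance columns orthogonal to the column of interest can be projected out. With a link they cannot, and the intercept becomes the nonlinear functional $n^{-1}\sum_i f^{-1}(\mathbb EY_i)$. Sparsity of the nuisance removes this difficulty statistically. We show that an estimator which profits from that sparsity can recognize sparse combinations of the columns of an arbitrary matrix. Conversely, any procedure for recognizing them can be boosted into a regression algorithm for every link.

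**Related work.** For the linear model, Zhang, Wainwright and Jordan (2014) and Lin et al. (2026) prove conditional lower bounds for algorithms that must return sparse vectors. Kelner et al. (2024) and Buhai et al. (2024) give evidence of an $s$-to-$s^2$ gap for unrestricted prediction. We borrow their use of one column of a negatively spiked matrix as a response. Efficient prediction on arbitrary designs remains open; see Kelner et al. (2023) and Chandrasekaran et al. (2025) for progress. Computational gaps for sparse index models with Gaussian designs concern non-monotone links, as in phase retrieval (Brennan and Bresler, 2020; Chen et al., 2026). We know of no earlier separation between the linear model and a known link with slopes bounded above and below.

Several of our tools are classical. Logarithmic rates for nonsmooth functionals are due to Lepski et al. (1999) and Cai and Low (2011). The duality between bias–variance tradeoffs and pairs of priors follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Stefanski (1989) connected unbiased estimation under Gaussian noise with entire functions. Our passage from testing to prediction is a real-valued relative of the equivalences between refutation and learning of Vadhan (2017) and Kothari and Livni (2018). It uses Gaussian cloning (Brennan et al., 2018) and the matching loss of Auer et al. (1995).

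**Notation.** Scalar functions act on vectors entrywise. We write $\phi$ for the standard normal density, $*$ for convolution, and $X^+$ for the pseudoinverse. The map $\mathrm{Trunc}(\cdot,s)$ keeps the $s$ largest entries in absolute value. Positive constants $c,C$ may depend on the link and may change from line to line.

## 2 Setup and Estimator

The following assumption is in force throughout.

**Assumption 2.1.** There are constants $0<a\le b$ with $a(u-u')\le f(u)-f(u')\le b(u-u')$ for all $u>u'$.

We put $g=f^{-1}$ and let $F$ be a primitive of $f$. A known noise level $\sigma$ is covered by replacing $f$ with $f/\sigma$.

An estimator receives $X$, $Y$, $s$ and an upper bound on $\|\Theta^*\|_2$. This bound may be arbitrarily large, and error guarantees may not depend on it. An estimator *has error* $\delta$ on a class of designs if its error is at most $\delta$ with probability at least $0.9$, for every design in the class and every $s$-sparse signal. Unless stated otherwise, the error is $\|\widehat\Theta-\Theta^*\|_2$.

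Polynomial-time algorithms may be randomized and may use a table of polynomial size that depends only on the problem dimensions. We take $f$ and $g$ to be efficiently computable. As is usual for statistical reductions, we do not track rounding: arithmetic, Gaussian draws and evaluations of $f$ and $g$ count as elementary steps. All reductions call the given algorithm as a black box.

To linearize (1.1), one would like to replace $Y_i$ by $g(Y_i)$. At mean $\mu$ this has bias $-r(\mu)$, where
$$r=g-g*\phi .$$
The function $r$ is bounded by $1/a$ and is $(1/a)$-Lipschitz. Adding a bounded correction $\psi(Y_i)$ changes the bias to $\psi*\phi-r$ at the price of more variance. We define the *modulus* of the link by
$$\omega_f(t)=\inf_{\psi\in L^\infty(\mathbb R)}\Big\{\|r-\psi*\phi\|_\infty+t\,(1+\|\psi\|_\infty)\Big\},\qquad t>0. \tag{2.1}$$
It is increasing, and $\omega_f(\lambda t)\le\lambda\,\omega_f(t)$ for $\lambda\ge1$. Write $\tau=\sqrt{s\log(ed/s)/n}$.

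**Algorithm 1** Transformation followed by hard thresholding

**Input:** $X$, $Y$, $s$, and a function $\psi$ attaining $\omega_f(\tau)$ within a factor of two
1. $\widetilde Y\leftarrow g(Y)+\psi(Y)$
2. **return** $\mathrm{Trunc}(X^+\widetilde Y,s)$

The algorithm needs $n$ evaluations of one fixed scalar function, one least-squares fit and one sort. For the examples below, Section B.2 gives explicit, efficiently computable choices of $\psi$ that attain the stated rates.

## 3 Main Results

We begin with two upper bounds, which serve as benchmarks.

**Theorem 3.1.** Under Assumption 2.1, the following hold.

(a) For every design, the minimizer $\widehat\Theta$ of $\sum_i\{F(\langle X_i,\Theta\rangle)-Y_i\langle X_i,\Theta\rangle\}$ over $s$-sparse vectors satisfies $n^{-1/2}\|X(\widehat\Theta-\Theta^*)\|_2\le C\tau$ with probability at least $0.9$. In particular, it has error $C\tau$ under (1.2).

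(b) Under (1.2), Algorithm 1 has error $C\,\omega_f(\tau)$.

These two bounds can be very far apart. We say that $f$ has a *corner* if at some point its one-sided derivatives exist and differ. An example is the leaky ReLU $\max(au,bu)$ with $a<b$.

**Proposition 3.2.** As $t\to0$, the following hold.

(a) Every link has $\omega_f(t)\le C/\sqrt{\log(1/t)}$. If $f$ has a corner, then $\omega_f(t)\ge c/\sqrt{\log(1/t)}$.

(b) If $f(u)=2u+\cos u$, then
$$\omega_f(t)=\exp\big\{-(\kappa+o(1))\sqrt{8\log(1/t)}\big\},\qquad \kappa=\log(2+\sqrt3)-\sqrt3/2 .$$

(c) If $f$ is affine, or if $g(\mu)=2\mu+\cos\mu$, then $\omega_f(t)\le Ct$.

(d) If $\omega_f(t)=O(t^c)$ for some $c>0$, then $g$ extends to an entire function. If $f$ is entire as well, then $f$ is affine.

Our first main result identifies the difficulty of closing this gap. It uses no hardness assumption. Let $M=s\log(end)$.

**Theorem 3.3.** Suppose that $\omega_f(t)\ge t^{1-\eta}$ for some $\eta\in(0,1)$ and all small $t$. If one of the following tasks has a polynomial-time algorithm with error $CM^C/\sqrt n$, for some constant $C$ and all $n,d,s$, then so do the other two.

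(i) *Linear prediction.* The link is the identity and $X$ is arbitrary. The output is $\widehat u\in\mathbb R^n$, with error $n^{-1/2}\|\widehat u-X\Theta^*\|_2$.

(ii) *Nonlinear estimation.* The link is $f$ and $X$ satisfies (1.2). The error is $\|\widehat\Theta-\Theta^*\|_2$.

(iii) *Nonlinear intercept estimation.* The link is $f$, the first column of $X$ consists of ones, and every other column sums to zero. The error is $|\widehat\Theta_1-\Theta_1^*|$.

The implications from (i) to (ii) and (iii) hold without the condition on $\omega_f$.

Exhaustive search solves all three tasks by Theorem 3.1(a). Tasks (i) and (iii) allow $d\gg n$. With the identity link, tasks (ii) and (iii) are elementary.

To obtain rates, we use an average-case assumption.

**Assumption 3.4** (Planted sparse vector, exponent $\rho\in(1/2,1)$). There is a constant $\alpha\in(0,1)$ with the following property. Let $G$ have $\lfloor\alpha p\rfloor$ rows in $\mathbb R^p$. Under the null, the rows are independent $N(0,I)$. Under the alternative, a vector $v$ is drawn uniformly among those with exactly $s_0=\lfloor p^\rho\rfloor$ nonzero entries, each equal to $\pm s_0^{-1/2}$. Given $v$, the rows are independent $N(0,I-(1-p^{-5})vv^\top)$. No polynomial-time test has both error probabilities tending to zero along an infinite sequence of values of $p$.

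**Theorem 3.5.** Suppose that Assumption 3.4 holds with exponent $\rho$, and let $d=\lfloor n/2\rfloor$ and $s=\lceil n^\rho\rceil$. There is a constant $c=c(a,b,\alpha,\rho)>0$ such that, if a polynomial-time estimator has error $\delta(n)$ on the designs (1.2), then for all large $n$,
$$\delta(n)\ge c\,\omega_f\Big(\sqrt{s/n}\,(\log n)^{-1/4}\Big). \tag{3.1}$$

The estimator need not return a sparse vector. The bound (3.1) is within a factor $O((\log n)^{3/4})$ of Theorem 3.1(b) for every link. For the following links the comparison is sharper.

**Corollary 3.6.** In the setting of Theorem 3.5, exhaustive search has error $O(n^{-(1-\rho)/2}\sqrt{\log n})$ for every link. The optimal polynomial-time error is as follows.

| Link | Optimal polynomial-time error |
|---|---|
| affine, or $f^{-1}(\mu)=2\mu+\cos\mu$ | $O(n^{-(1-\rho)/2}\sqrt{\log n})$ |
| $f(u)=2u+\cos u$ | $\exp\{-(2\kappa+o(1))\sqrt{(1-\rho)\log n}\}$ |
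| any link with a corner | $\Theta(1/\sqrt{\log n})$ |

If $f^{-1}$ has no entire extension, then no polynomial-time estimator has error $O(n^{-c})$ for any $c>0$. This applies to every entire link that is not affine.

**Remark 3.7.** Assumption 3.4 is near-critical negative-spike sparse PCA with far fewer than $s_0^2$ samples. Versions of this problem are studied by Ding et al. (2021), Mao and Wein (2021), Kelner et al. (2024) and Buhai et al. (2024). The low-degree heuristic supports our choice of parameters. By the formula of Bandeira et al. (2020), the squared norm of the degree-$D$ likelihood ratio with $m$ rows is at most
$$\sum_{j\le D/2}\binom{m/2+j-1}{j}\,\mathbb E\langle v,v'\rangle^{2j},$$
where $v'$ is an independent copy of $v$. Since $\mathbb E\langle v,v'\rangle^{2j}\le(Cj/p)^j+(Cj/s_0)^{2j}$, the sum is bounded when $\alpha$ is small and $D\le p^{2\rho-1}$. The lattice attacks of Zadik et al. (2022) need exponentially small noise, whereas ours is inverse polynomial.

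**Remark 3.8.** The designs used for Theorem 3.5 have a polynomially large top eigenvalue. There is thus no conflict with the analysis of IHT by Zhang, Yang and Wang (2018), which bounds restricted eigenvalues from both sides. The upper eigenvalue bound can be dropped in the linear model. Under Assumption 3.4, it cannot be dropped for a leaky ReLU, even when $b/a$ is a constant arbitrarily close to one.

## 4 Conclusion

A known link with bounded slopes does not change the error attainable by exhaustive search. For links with a corner, and for some analytic links, it nevertheless makes an elementary estimation problem equivalent to sparse linear prediction on arbitrary designs. Under Assumption 3.4, the resulting loss is governed by a one-dimensional approximation problem for $f^{-1}$. Our results use Gaussian noise of known variance. We have not determined the sharp dependence on the condition number of the design, nor treated low-rank signals.

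## References

Auer, P., Herbster, M. and Warmuth, M. (1995). Exponentially many local minima for single neurons. *NIPS*.

Bandeira, A., Kunisky, D. and Wein, A. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

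Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Ding, Y., Kunisky, D., Wein, A. and Bandeira, A. (2021). The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inform. Theory*.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.*

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.*

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Kothari, P. and Livni, R. (2018). Improper learning by refuting. *ITCS*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.

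Lin, H., Mirrokni, V. and Woodruff, D. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Mao, C. and Wein, A. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica*.

Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*.

Stein, E. (1957). Functions of exponential type. *Ann. of Math.*

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

Watson, G. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

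Yang, Z., Wang, Z., Liu, H., Eldar, Y. and Zhang, T. (2016). Sparse nonlinear regression: parameter estimation under nonconvexity. *ICML*.

Zadik, I., Song, M. J., Wein, A. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.

Zhang, K., Yang, Z. and Wang, Z. (2018). Nonlinear structured signal estimation in high dimensions via iterative hard thresholding. *AISTATS*.

Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## A Algorithms for the Reductions

Both main theorems pass through the following testing problem.

**Definition A.1.** An *$(m,p,s_0)$-test* is a randomized algorithm that receives a matrix $A\in\mathbb R^{m\times p}$ and a unit vector $z\in\mathbb R^m$, and has two properties.

- *Completeness.* It accepts with probability at least $0.8$ whenever $\|Av-z\|_2\le m^{-2}$ for some $s_0$-sparse $v$ with $\|v\|_2\le1$.
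- *Soundness.* For every fixed $A$, it accepts with probability at most $0.6$ when $z$ is uniform on the sphere.

Algorithm 2 builds a test from a nonlinear estimator. It hides random bits in block averages of the index, and rotates $z$ onto the remaining, nuisance part of the index.

**Algorithm 2** A test from an estimator

**Input:** $A\in\mathbb R^{m\times p}$ and a unit vector $z$, where $m=kN$; an estimator for $n\times(k+p)$ designs, where $n\ge m+p$

1. Draw $k$ independent copies $(\beta_j,u^j)$ of the pair in Lemma B.2. Concatenate the blocks $u^j\in\mathbb R^N$ into $u\in\mathbb R^m$.
2. Let the columns of $H\in\mathbb R^{m\times k}$ be the block indicators divided by $\sqrt N$. Put $P=I-HH^\top$.
3. Draw a Haar orthogonal matrix $Q$ conditioned on $Qz=Pu/\|Pu\|_2$. If $Pu=0$, omit the conditioning.
4. With $\epsilon\sim N(0,I_n)$, form the design and responses
$$X=\begin{pmatrix}\sqrt n\,H&\sqrt n\,m^2PQA\\0&\sqrt n\,I_p\\0&0\end{pmatrix},\qquad Y=f\begin{pmatrix}u\\0\\0\end{pmatrix}+\epsilon .$$
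5. Run the estimator to obtain $\widehat\Theta$. As the norm bound, give it the largest possible value of $\|u\|_2+1$.
6. With $\vartheta$ from Lemma B.2, set $\widehat\beta_j=\mathbf 1\{\sqrt{n/N}\,\widehat\Theta_j-N^{-1}\sum_{i\in\text{block }j}g(Y_i)>\vartheta\}$.
7. **accept** if $\widehat\beta_j=\beta_j$ for at least $3k/4$ of the indices $j$.

Algorithm 3 goes in the other direction. It uses a subroutine $\mathrm{Detect}(A,y)$, for $A\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. The subroutine draws a uniform unit vector $z\in\mathbb R^m$ and a standard Gaussian matrix $W\in\mathbb R^{m\times n}$, and forms
$$\Gamma=zy^\top+(I-zz^\top)W. \tag{A.1}$$
It returns $1$ if the test accepts $(\Gamma A,z)$, and $0$ otherwise.

**Algorithm 3** A predictor from a test

**Input:** $X$ and $Y$, with $X$ rescaled so that $\|\Theta^*\|_2\le1$; an $(m,d+1,s+1)$-test; a number of rounds $T$

1. Put $\sigma^2=2T+1$ and $\ell=\lceil\log_2(20n)\rceil$. Draw independent $N(0,I_n)$ vectors $Z_0,\dots,Z_{2T}$ with average $\bar Z$. Set $Y^{(j)}=Y+\sigma(Z_j-\bar Z)$.
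2. Set $u\leftarrow g(Y^{(0)})$. Let $\mathcal B$ be the cube of half-width $10\sigma\sqrt n/a$ centered at this point.
3. **for** $j=1,\dots,T$ **do**
   - Set $A\leftarrow[X,u]$, $y\leftarrow Y^{(2j-1)}-f(u)$ and $y'\leftarrow Y^{(2j)}-f(u)$.
   - Draw $\lambda$ uniformly from $\{2^{-i}/\sigma:1\le i\le\ell\}$ and $U$ uniformly from $[0,1]$. Draw independent $N(0,I_n)$ vectors $\zeta_0,\dots,\zeta_n$.
   - Set $y_0\leftarrow U\lambda y+(1/2-U^2\lambda^2\sigma^2)^{1/2}\zeta_0$.
   - Set $q\leftarrow\frac{\sqrt2}{n}\sum_{i=1}^n\zeta_i\,\mathrm{Detect}(A,y_0+\zeta_i/\sqrt2)$ and $\bar q\leftarrow q/\|q\|_2$, with $0/0=0$.
   - Replace $u$ by the projection of $u+b^{-1}\langle\bar q,y'\rangle\bar q$ onto $\mathcal B$.
4. **return** $u$

## B Proof of the Main Results

### B.1 Proof of Theorem 3.1

*Proof.* Write $\Delta=\widehat\Theta-\Theta^*$, which is $2s$-sparse in both parts.

For (a), compare the objective at $\widehat\Theta$ and at $\Theta^*$. Since $F$ is $a$-strongly convex,
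$$\tfrac a2\|X\Delta\|_2^2\le\langle\epsilon,X\Delta\rangle\le\|X\Delta\|_2\max_{|S|\le2s}\|\Pi_S\epsilon\|_2 ,$$
where $\Pi_S$ projects onto the span of the columns in $S$. By the chi-squared tail bound and a union bound, the maximum is at most $C\sqrt{s\log(ed/s)}$ with probability at least $0.9$.

For (b), write $\widetilde Y=X\Theta^*+B+\xi$. Here $\|B\|_\infty\le\|r-\psi*\phi\|_\infty$, and the entries of $\xi$ are independent, centered and sub-Gaussian with parameter $C(1+\|\psi\|_\infty)$. Truncation returns a nearest $s$-sparse vector, so
$$\|\Delta\|_2^2\le2\langle\Delta,X^+(B+\xi)\rangle .$$
By (1.2), the operator norm of $X^+$ is at most $n^{-1/2}$. Hence $\|X^+B\|_2\le\|B\|_\infty$. Also, for each unit vector $v$, the variable $\langle v,X^+\xi\rangle$ is sub-Gaussian with parameter $C(1+\|\psi\|_\infty)/\sqrt n$. A union bound over $1/2$-nets of the $2s$-sparse unit spheres gives, with probability at least $0.9$,
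$$\|\Delta\|_2\le2\|r-\psi*\phi\|_\infty+C(1+\|\psi\|_\infty)\tau\le C\,\omega_f(\tau).\qquad\square$$

### B.2 Proof of Proposition 3.2

*Proof.* **Part (a).** Let $\chi$ be an even real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one at zero. For $\Omega\ge1$, define $K$ by $\widehat K(\zeta)=\widehat\chi(\zeta/\Omega)e^{\zeta^2/2}$, and take $\psi=r*K$. Then $\psi*\phi=r*(\Omega\chi(\Omega\,\cdot))$. Since $r$ is Lipschitz, this is within $C/\Omega$ of $r$. By Cauchy–Schwarz and Plancherel, $\|K\|_1\le C\|\widehat K\|_{H^1}\le Ce^{\Omega^2}$. The choice $\Omega^2=\frac12\log(1/t)$ gives the upper bound.

If $f$ has a corner, then $g$ has one at some point $\mu_0$. Now let $\chi$ be an even real Schwartz function whose transform is nonnegative, nonzero and supported in $\{1\le|\zeta|\le2\}$. Then $\int\chi=\int x\chi=0$, while $\int|x|\chi=-\pi^{-1}\int\zeta^{-2}\widehat\chi\ne0$. Put $\chi_\Omega(\mu)=\Omega\chi(\Omega(\mu-\mu_0))$. By dominated convergence,
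$$\Omega\int g\chi_\Omega\longrightarrow\frac{g'(\mu_0+)-g'(\mu_0-)}2\int|x|\chi\ne0\qquad(\Omega\to\infty).$$
Cauchy–Schwarz and Plancherel also give
$$\int(1+|\mu-\mu_0|)\,|\chi_\Omega*\phi|(\mu)\,d\mu\le C\big\|\widehat\chi(\zeta/\Omega)e^{-\zeta^2/2}\big\|_{H^2}\le Ce^{-\Omega^2/4}.$$
For any bounded $\psi$ we have $g=(r-\psi*\phi)+(g+\psi)*\phi$. Integrating against $\chi_\Omega$, we obtain for large $\Omega$
$$c/\Omega\le C\|r-\psi*\phi\|_\infty+C(1+\|\psi\|_\infty)e^{-\Omega^2/4}.$$
The choice $\Omega=2\sqrt{\log(1/t)}$ gives the lower bound.

**Part (b).** With $u=E+\pi/2$, the equation $f(u)=\mu$ becomes Kepler's equation $E-\frac12\sin E=(\mu-\pi)/2$. Its classical solution (Watson, 1944, Chapter XVII) gives
$$g(\mu)=\frac\mu2+\sum_{k\ge1}\frac2kJ_k(k/2)\,e_k(\mu),\qquad e_k(\mu)=\sin\frac{k(\mu-\pi)}2 .$$
Debye's formula (Watson, 1944, §8.4) gives $J_k(k/2)\sim e^{-\kappa k}/(\sqrt3\pi k)^{1/2}$. Since $e_k*\phi=e^{-k^2/8}e_k$, we get $r=\sum_kr_ke_k$ with $r_k=e^{-(\kappa+o(1))k}$.

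Let $L=\lfloor\sqrt{8\log(1/t)}\rfloor$ and $\psi=\sum_{k\le L}r_ke^{k^2/8}e_k$. For $L\ge4$ and $k\le L$ we have $(L^2-k^2)/8\ge\kappa(L-k)$. Therefore
$$\omega_f(t)\le\sum_{k>L}|r_k|+t+\sum_{k\le L}|r_k|e^{-\kappa(L-k)}\le e^{-(\kappa+o(1))L}.$$
Conversely, take any bounded $\psi$ and average $(r-\psi*\phi)e_{L+1}$ over longer and longer intervals. This gives
$$\tfrac12|r_{L+1}|\le\|r-\psi*\phi\|_\infty+e^{-(L+1)^2/8}\|\psi\|_\infty .$$
Since $e^{-(L+1)^2/8}\le t$, it follows that $\omega_f(t)\ge|r_{L+1}|/2$.

**Part (c).** Take $\psi=0$ and $\psi=(e^{1/2}-1)\cos$, respectively. In both cases $\psi*\phi=r$.

**Part (d).** Choose $\psi_j$ nearly attaining $\omega_f(2^{-j})$ and put $h_j=\psi_j*\phi$. Each $h_j$ is entire, with $|h_j(x+iy)|\le C2^je^{y^2/2}$. On the real line, $|h_j-r|\le C2^{-cj}$. Apply the three-lines theorem to $h_{j+1}-h_j$ on the strips $0\le\pm y\le\sqrt j$. For fixed $y_1$ and large $j$, it gives
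$$\sup_{|y|\le y_1}|h_{j+1}-h_j|(x+iy)\le C\,2^{-cj+O(y_1\sqrt j)} .$$
So the $h_j$ converge locally uniformly to an entire extension of $r$. Hence $g=r+g*\phi$ is entire. If $f$ is entire too, then $g\circ f$ is the identity on $\mathbb C$. Thus $f$ is an injective entire function, and is therefore affine. $\square$

### B.3 Proof of Theorem 3.3

*Proof.* We show that each of the three tasks is equivalent to the following statement.

> **(T)** There are polynomial-time $(m,p,s_0)$-tests for all $s_0\le p$, with $m\le C(s_0\log(ep))^C$.

We first turn the modulus into a pair of priors on the mean response.

**Lemma B.1.** Let $t\le e^{-2}$, and suppose that $\omega:=\omega_f(t)\ge(8+32/a)t$. There are probability measures $\pi_0,\pi_1$, supported on $O(t^{-2})$ points of an interval of length $6/t$, such that
$$\int r\,d(\pi_1-\pi_0)\ge\frac\omega{48},\qquad\int\big(\sqrt{\pi_1*\phi}-\sqrt{\pi_0*\phi}\big)^2\le Ct^2\sqrt{\log(1/t)}. \tag{B.1}$$

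*Proof.* Put $B=\omega/(8t)$ and $I_j=[(j-1)/t,(j+1)/t]$ for $j\in\mathbb Z$. Let
$$E_j=\min_{\|\psi\|_\infty\le B}\ \sup_{I_j}|r-\psi*\phi| .$$
By weak-$*$ compactness, the minimum is attained at some $\psi_j$. Let $\chi_j$ be the tent functions on the $I_j$. They sum to one and satisfy $\sum_j|\chi_j(x)-\chi_j(y)|\le2t|x-y|$. The function $\psi=\sum_j\chi_j\psi_j$ is bounded by $B$, and
$$\Big|\psi*\phi-\sum_j\chi_j\cdot(\psi_j*\phi)\Big|\le2tB .$$
Using this $\psi$ in (2.1) gives $\omega\le\sup_jE_j+3tB+t\le\sup_jE_j+\omega/2$. Fix an interval $I=I_j$ with $E_j>\omega/3$.

Let $\nu$ range over the finitely supported signed measures on $I$ with total variation norm $\|\nu\|\le1$. The quantity $\int r\,d\nu-\int\psi\cdot(\nu*\phi)$ is affine in each argument and weak-$*$ continuous in $\psi$. The minimax theorem (Fan, 1953) therefore yields
$$E_j=\sup_\nu\Big\{\int r\,d\nu-B\|\nu*\phi\|_1\Big\}.$$
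Choose $\nu$ for which the bracket is at least $\omega/3$. If $\|\nu*\phi\|_1>t$, scale $\nu$ down until this norm equals $t$. In either case,
$$\|\nu\|\le1,\qquad\|\nu*\phi\|_1\le t,\qquad\int r\,d\nu\ge\omega/8 .$$
In particular, $|\nu(\mathbb R)|\le t$. Move the atoms to a grid of mesh $t$ in $I$, and then subtract the mass $\nu(\mathbb R)$ at one grid point. Each operation changes $\|\nu*\phi\|_1$ by at most $t$ and $\int r\,d\nu$ by at most $t/a$. After division by three, the new measure satisfies
$$\nu(\mathbb R)=0,\qquad\|\nu\|\le1,\qquad\|\nu*\phi\|_1\le t,\qquad\int r\,d\nu\ge\omega/48. \tag{B.2}$$

It remains to pass from total variation to Hellinger distance. Let $h=\nu*\phi$, so that $\|h^{(k)}\|_1\le\|\phi^{(k)}\|_1\le\sqrt{k!}$. The Kolmogorov–Stein inequality (Stein, 1957) states that
$$\|h'\|_1\le\tfrac\pi2\|h\|_1^{1-1/k}\|h^{(k)}\|_1^{1/k}\qquad(k\ge2).$$
Take $k=\lceil\log(1/t)\rceil$. The numbers $h_i^*=\sup_{[i,i+1]}|h|$ then satisfy
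$$\sum_{i\in\mathbb Z}h_i^*\le\|h\|_1+\|h'\|_1\le S:=Ct\sqrt{\log(1/t)} .$$
Hence there is a probability measure $\pi$ on the integers within distance $1/t+1$ of $I$, with $\pi(\{i\})\ge h_i^*/S$ at each of them.

Write $\nu=\nu_+-\nu_-$. Both parts have the same mass $w\le1/2$. Define
$$\pi_1=\nu_++(1-w)\pi,\qquad\pi_0=\nu_-+(1-w)\pi .$$
The first inequality in (B.1) follows from (B.2). At points within distance $1/t$ of $I$,
$$(\pi_0+\pi_1)*\phi\ge\pi*\phi\ge\phi(1)|h|/S .$$
There the Hellinger integrand is at most $h^2/((\pi_0+\pi_1)*\phi)\le S|h|/\phi(1)$, so these points contribute at most $St/\phi(1)$. Elsewhere the integrand is at most $|h|$, which contributes at most $\mathbb P(|\epsilon_1|>1/t)\le t^2$. $\square$

These priors hide a bit from the responses, but reveal it to anyone who also knows the average index. Define
$$\delta_N=\omega_f\big(N^{-1/2}(\log N)^{-1/4}\big).$$

**Lemma B.2.** There are constants $c_1,C_1$, depending only on $a$, with the following property. Let $N$ be large and suppose that $\delta_N\ge C_1N^{-1/2}$. Then there are a threshold $\vartheta$ and an efficiently samplable pair $(\beta,u)$, consisting of a fair bit and a vector in a finite subset of $\mathbb R^N$. With $Y=f(u)+\epsilon$ and $\bar u=N^{-1}\sum_iu_i$, they satisfy the following.

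1. Always $\max_i|u_i-\bar u|\le N$.
2. The laws of $Y$ given $\beta=0$ and given $\beta=1$ are within total variation distance $0.02$.
3. With probability at least $0.99$, every $x$ with $|x-\bar u|\le c_1\delta_N$ satisfies $\mathbf 1\{x-N^{-1}\sum_ig(Y_i)>\vartheta\}=\beta$.

*Proof.* Put $t=c_0N^{-1/2}(\log N)^{-1/4}$, where $c_0<1$ is a small absolute constant. Then $\omega_f(t)\ge c_0\delta_N\ge C_1t$, so Lemma B.1 applies when $C_1$ is large. Given $\beta$, draw $\mu_1,\dots,\mu_N$ independently from $\pi_\beta$ and set $u_i=g(\mu_i)$.

The first property holds because $6/(at)\le N$ for large $N$. Squared Hellinger distance is subadditive over products. By (B.1), the total variation distance in the second property is thus at most $Cc_0$, which is at most $0.02$ for small $c_0$.

Given $\beta$, the variables $u_i-g(Y_i)$ are independent, have mean $\int r\,d\pi_\beta$, and are bounded in absolute value by $|\epsilon_i|/a$. By Chebyshev's inequality, their average is within $10/(a\sqrt N)$ of this mean with probability at least $0.99$. The two possible means differ by at least $c_0\delta_N/48$. Let $\vartheta$ be their midpoint and $c_1=c_0/200$. The third property follows once $C_1$ is so large that $10/(a\sqrt N)\le c_1\delta_N$. $\square$

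We record a consequence of the second property. Suppose that $k$ independent fair bits are observed through independent channels with this property. For any guessing procedure,
$$\mathbb P(\text{at least }3k/4\text{ guesses are correct})\le\begin{cases}0.51,&k=1,\\2e^{-k/100},&k\ge1.\end{cases} \tag{B.3}$$
Indeed, each bit can be coupled with a fair bit independent of the observations, so that the two differ with probability at most $0.01$. These couplings can be made independent of each other. On the event in (B.3), either more than $0.1k$ pairs differ, or at least $0.65k$ of the unobserved fair bits are guessed correctly. Hoeffding's inequality bounds both events.

**Lemma B.3.** Let $N$ be as in Lemma B.2 and let $m=kN$. Suppose that an estimator has error $\frac1{10}c_1\delta_N\sqrt{m/n}$ for $(k+s_0)$-sparse signals on $n\times(k+p)$ designs satisfying (1.2). Then Algorithm 2 has the completeness property of Definition A.1. For uniform $z$, its acceptance probability is bounded as in (B.3).

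*Proof.* Since $H^\top H=I$ and $H^\top P=0$, the Gram matrix $X^\top X$ is block diagonal. Its blocks are $nI_k$ and $nm^4A^\top Q^\top PQA+nI_p$, so (1.2) holds.

Suppose first that $z$ is uniform. Under Haar measure, the preimage of a fixed unit vector is uniform. Hence $Q$ is Haar distributed conditionally on $(\beta,u,\epsilon)$. The design is therefore independent of the bits and the responses, and (B.3) applies.

Now suppose that $\|Av-z\|_2\le m^{-2}$ for some $s_0$-sparse $v$ with $\|v\|_2\le1$. Consider the $(k+s_0)$-sparse signal
$$\Theta^*=\Big(\frac{H^\top u}{\sqrt n},\ \frac{\|Pu\|_2}{\sqrt n\,m^2}\,v\Big).$$
Since $\|Pu\|_2PQz=Pu$, we have
$$X\Theta^*-\begin{pmatrix}u\\0\\0\end{pmatrix}=\|Pu\|_2\begin{pmatrix}PQ(Av-z)\\m^{-2}v\\0\end{pmatrix}. \tag{B.4}$$
Lemma B.2 gives $\|Pu\|_2\le N\sqrt m\le m^{3/2}$. So the vector in (B.4) has norm at most $2m^{-1/2}$, and the norm bound supplied to the estimator is valid. Conditionally on $(\beta,u,Q)$, the law of $Y$ is thus within total variation distance $bm^{-1/2}$ of model (1.1) with signal $\Theta^*$.

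The average of block $j$ is $\bar u^j=\sqrt{n/N}\,\Theta_j^*$. With probability at least $0.9-bm^{-1/2}$, the guarantee of the estimator therefore gives
$$\sum_{j\le k}\big(\sqrt{n/N}\,\widehat\Theta_j-\bar u^j\big)^2\le\frac k{100}(c_1\delta_N)^2 .$$
In that case at most $0.01k$ block averages have error above $c_1\delta_N$. By Markov's inequality, the event in the third property of Lemma B.2 fails in more than $0.24k$ blocks with probability at most $1/24$. All remaining bits are guessed correctly. The acceptance probability is at least $0.9-bm^{-1/2}-1/24\ge0.8$ for large $N$. $\square$

The next lemma is the converse. It applies to every link satisfying Assumption 2.1, including the identity.

**Lemma B.4.** Given an $(m,d+1,s+1)$-test, Algorithm 3 with a suitable $T=O(m^5\log^2(en))$ satisfies, for every design,
$$\|u-X\Theta^*\|_2\le Cm^5\log^{3/2}(en)$$
with probability at least $0.9$.

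*Proof.* **Detection.** Put $R=10m^{5/2}$, and let $D(y)$ be the probability that $\mathrm{Detect}(A,y)$ returns one. If $y\sim N(\mu,I)$, then the matrix in (A.1) equals $z\mu^\top+W'$, where $W'$ is standard Gaussian and independent of $z$. When $\mu=0$, soundness gives $\mathbb ED(y)\le0.6$.

Suppose instead that some $w=Av$ satisfies
$$\|v\|_0\le s+1,\qquad\|v\|_2\le2,\qquad\|w\|_2\ge1,\qquad\langle\mu,w\rangle\ge R\|w\|_2. \tag{B.5}$$
The vector $v'=v/\langle\mu,w\rangle$ has norm at most one, and
$$\Gamma Av'=z+W'w/\langle\mu,w\rangle .$$
With probability at least $0.99$ we have $\|W'w\|_2\le10\sqrt m\,\|w\|_2$, and then $\|\Gamma Av'-z\|_2\le m^{-2}$. By completeness, with $\zeta\sim N(0,I)$,
$$\mathbb ED(\mu+\zeta)-\mathbb ED(\zeta)\ge0.79-0.6\ge1/6. \tag{B.6}$$
Note that $\mu$ only needs to be correlated with a sparse combination of the columns. This is what allows a nonlinear link.

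**A descent direction.** Let $u^*=X\Theta^*$. The vectors $Y^{(j)}$ are jointly Gaussian and uncorrelated, so they are independent with law $N(f(u^*),\sigma^2I)$. With probability at least $0.99$,
$$\|g(Y^{(0)})-u^*\|_2\le10\sigma\sqrt n/a .$$
Condition on such a value of $Y^{(0)}$. Then $u^*\in\mathcal B$.

Consider one round, conditionally on the earlier ones. Put $w=u^*-u$ and $\mu=f(u^*)-f(u)$. The vectors $y$ and $y'$ are independent with law $N(\mu,\sigma^2I)$. Moreover,
$$w=A\binom{\Theta^*}{-1},\qquad\langle\mu,w\rangle\ge a\|w\|_2^2,\qquad\|w\|_2\le20\sigma n/a .$$

Define $\bar D(x)=\mathbb ED(x+\zeta/\sqrt2)$. Its gradient is $\sqrt2\,\mathbb E[\zeta D(x+\zeta/\sqrt2)]$, which has norm at most $\sqrt2$. Fix $\lambda$. We have $\mathbb E[q\mid y_0]=\nabla\bar D(y_0)$. Since $q$ averages $n$ conditionally independent terms, $\mathbb E\|q\|_2^2\le4$. Given $U$, the vector $y_0$ has law $N(U\lambda\mu,I/2)$. Consequently,
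$$\mathbb E\langle q,\lambda\mu\rangle=\int_0^1\frac{d}{dx}\,\mathbb E\bar D(x\lambda\mu+\zeta/\sqrt2)\,dx=\mathbb ED(\lambda\mu+\zeta)-\mathbb ED(\zeta). \tag{B.7}$$

Suppose that $\|w\|_2\ge\max(1,2\sigma R/a)$. Then one of the $\ell$ possible values of $\lambda$ satisfies
$$\frac R{a\|w\|_2}\le\lambda\le\frac{2R}{a\|w\|_2}.$$
For this value, (B.5) holds with $\lambda\mu$ in place of $\mu$. By (B.6), (B.7) and Cauchy–Schwarz,
$$\mathbb E\langle\bar q,\mu\rangle^2\ge\frac{(\mathbb E\langle q,\mu\rangle)^2}{\mathbb E\|q\|_2^2}\ge\frac1{144\lambda^2}\ge\frac{a^2\|w\|_2^2}{576R^2}.$$
Averaging over $\lambda$ gives
$$\mathbb E\langle\bar q,\mu\rangle^2\ge\frac{c\|w\|_2^2}{\ell R^2}-C\sigma^2. \tag{B.8}$$
For smaller $\|w\|_2$, the right side of (B.8) is negative when $C$ is large. So (B.8) holds in every case.

**Convergence.** Consider the potential
$$V(u)=\sum_i\big\{F(u_i)-F(u_i^*)-f(u_i^*)(u_i-u_i^*)\big\}.$$
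It is $b$-smooth, has gradient $-\mu$, and lies between $\frac a2\|w\|_2^2$ and $\frac b2\|w\|_2^2$. Each summand is convex and minimized at $u_i^*$, so projection onto $\mathcal B$ does not increase $V$. Since $y'$ is independent of $\bar q$, smoothness and (B.8) show that the next iterate $u^+$ satisfies
$$\mathbb EV(u^+)\le V(u)-\frac{\mathbb E\langle\bar q,\mu\rangle^2}{2b}+\frac{\sigma^2}{2b}\le\Big(1-\frac c{\ell R^2}\Big)V(u)+C\sigma^2 .$$
Initially $V\le C\sigma^2n$. After $T=\lceil C\ell^2R^2\rceil$ rounds, we therefore have $\mathbb EV\le C\ell R^2\sigma^2\le C\ell^3R^4$. Markov's inequality completes the proof. $\square$

We now assemble the implications.

*Task (ii) implies (T).* Apply Lemma B.3 with $k=1$, $m=N$ and $n=N+p$. The hypothesis on $\omega_f$ gives $\sqrt N\,\delta_N\ge N^{\eta/2}(\log N)^{-1/4}$. The estimator is therefore accurate enough as soon as
$$C\big((s_0+1)\log(e(N+p)(p+1))\big)^C\le\tfrac1{10}c_1N^{\eta/2}(\log N)^{-1/4}.$$
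This inequality and the conditions of Lemma B.2 hold for $N=\lceil(2s_0\log(ep))^{C'}\rceil$, with a large constant $C'$.

*Task (iii) implies (T).* Use the same construction, but keep only the first $N$ rows and set $n=N$. The first column of $X$ then consists of ones, and the other columns sum to zero. For $k=1$, the proof of Lemma B.3 uses only the error in $\widehat\Theta_1$, so it applies unchanged.

*Task (i) implies (T).* Given $(A,z)$, put $\lambda=m^{1/4}$. Run the linear predictor on the design $\lambda A$ and the response $\lambda z+\epsilon$, with norm bound one. Accept if $\|\widehat u-\lambda z\|_2\le\lambda/2$. Take $m=\lceil(2s_0\log(ep))^{C'}\rceil$ with $C'$ large, so that $C(s_0\log(emp))^C+1\le\lambda/2$.

If $\|Av-z\|_2\le m^{-2}$, the response is within total variation distance $\lambda m^{-2}$ of the linear model with signal $v$. This proves completeness.

For soundness, let $z$ be uniform and first replace the response by $\epsilon$ alone. Then $\widehat u$ is independent of $z$. Acceptance requires $\langle z,\widehat u\rangle\ge(\sqrt3/2)\|\widehat u\|_2>0$, which has probability at most $e^{-cm}$. The likelihood ratio of the true response with respect to $\epsilon$ has second moment $e^{\lambda^2}=e^{\sqrt m}$. By Cauchy–Schwarz, the true acceptance probability is at most $e^{(\sqrt m-cm)/2}\le0.6$.

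*Statement (T) implies all three tasks.* By Lemma B.4, for any link and any design we can compute in polynomial time a vector $\widehat u$ with $\|\widehat u-X\Theta^*\|_2\le CM^C$, with probability at least $0.9$. With the identity link this solves (i). With the link $f$, the vector $X^+\widehat u$ solves (ii), and the average of the entries of $\widehat u$ solves (iii).

The last two implications did not use the condition on $\omega_f$. This completes the proof. $\square$

### B.4 Proof of Theorem 3.5

*Proof.* Put
$$p=\lfloor n/4\rfloor,\qquad s_0=\lfloor p^\rho\rfloor,\qquad k=\lfloor s/2\rfloor,\qquad N=\lfloor\alpha p/k\rfloor,\qquad m=kN .$$
Since $\rho>1/2$, we have $k+s_0\le s$. Also $m\asymp n$ and $N\asymp n/s$. Thus $\delta_N$ is of the same order as the modulus in (3.1). It suffices to rule out error $c\,\delta_N$ for infinitely many $n$, where $c$ is a small constant.

Suppose first that $\delta_N<C_1N^{-1/2}$. For small $c$, the error is then at most $(100b)^{-1}\sqrt{s/n}$, which no estimator achieves for large $n$. To see this, take the design $\sqrt nI_d$ padded with zero rows. Let $\Theta_j^*=\beta_j/(25b\sqrt n)$ for $j\le s$, with independent fair bits $\beta_j$. The two laws of each $Y_j$ are within total variation distance $0.02$. Rounding the estimate would recover at least $3s/4$ bits with probability $0.9$, contradicting (B.3).

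We may therefore assume that $\delta_N\ge C_1N^{-1/2}$ along the sequence, and that the estimator is as accurate as Lemma B.3 requires. We use it to solve the problem in Assumption 3.4.

Keep the first $m$ rows of $G$. For each $j\le p$, let $G_j$ be the $j$th column and put $z_j=G_j/\|G_j\|_2$. Let $A_j$ be $G$ with that column replaced by zero, padded with zero columns to width $d-k$. Since $m+d-k\le n$, we can run Algorithm 2 on each pair $(A_j,z_j)$, with independent randomness. Declare the alternative if any run accepts.

Under the null, $z_j$ is uniform and independent of $A_j$. By Lemma B.3 and a union bound, the error probability is at most $2pe^{-k/100}\to0$.

Under the alternative, $Gv\sim N(0,p^{-5}I_m)$. With probability tending to one,
$$\|Gv\|_2\le2p^{-5/2}\sqrt m\qquad\text{and}\qquad\min_j\|G_j\|_2\ge\sqrt m/2 .$$
For $j$ in the support of $v$, put $v'=-v/(v_j\|G_j\|_2)$, padded with zeros. On the event above and for large $n$,
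$$\|v'\|_2\le2\sqrt{s_0/m}\le1,\qquad\|A_jv'-z_j\|_2=\frac{\|Gv\|_2}{|v_j|\,\|G_j\|_2}\le4\sqrt{s_0}\,p^{-5/2}\le m^{-2}.$$
Conditionally on $G$, these $s_0$ runs accept independently, each with probability at least $0.8$. The error probability under the alternative therefore also tends to zero. This contradicts Assumption 3.4. $\square$

### B.5 Proof of Corollary 3.6

*Proof.* The arguments of $\omega_f$ in Theorems 3.1(b) and 3.5 both equal $n^{-(1-\rho)/2+o(1)}$. The table follows from Proposition 3.2(a)–(c), using the explicit corrections $\psi$ of Section B.2 for the upper bounds.

Finally, suppose that a polynomial-time estimator has error $O(n^{-c})$. For small $t$, take $n=\lfloor1/t\rfloor$. The argument of $\omega_f$ in (3.1) exceeds $t$, so monotonicity gives $\omega_f(t)=O(t^c)$. Proposition 3.2(d) now gives both remaining claims. $\square$
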